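\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\rwa}{\textsc{FrogWild}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\pmeet}{p_{\cap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\title{A Short Proof of the FrogWild! Guarantee,\\ with $\sqrt{k}+1/2$ in Place of $\sqrt{k}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained analysis of \rwa, the top-$k$ PageRank algorithm of Mitliagkas, Borokhovich, Dimakis and Caramanis, under edge erasures that leave every vertex an out-edge. One martingale computation bounds the correlation between two walkers by the probability that they meet. No spectral estimates or blocking walks are needed.

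Our mixing term is at most the published one, and our sampling term has $\sqrt{k}+1/2$ in place of $\sqrt{k}$. This gives the published inequality exactly in an explicit range, which includes every run of at most $19$ steps at the standard teleportation probability $0.15$. For arbitrary parameters we fall short of it by at most a factor $1+1/(2\sqrt{k})$ in the sampling term. We also show that the published constant does not follow from the joint laws of pairs of walkers, which are all that the original proof uses.
\end{abstract}

\section{Introduction}

Random walks are a cheap way to find the heaviest PageRank vertices of a large graph. \rwa\ \cite{frogwild} releases $N$ walkers, called \emph{frogs}, stops each one after a geometric number of steps or at a cut-off $t$, and reports the $k$ vertices that hold the most frogs. To save network traffic, it makes only a random subset of the edges available in each round. Frogs on the same vertex see the same subset, so their final positions are correlated.

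The main theorem of \cite{frogwild} bounds the PageRank mass lost by the reported vertices. Its proof controls the cut-off through a $\chi^2$-contrast bound for non-reversible chains, a theorem on the second eigenvalue of the PageRank matrix, and an equivalence between two walk processes. It controls the correlations by introducing blocking walks and coupling them with independent walks up to a time of first interference.

\textbf{Contributions:} We replace these steps with one variance bound and a direct estimate for the cut-off. The idea is to follow the conditional expectation of a frog's final position. This is a martingale, and its total variance is at most $1$. The increments of two frogs are uncorrelated except in rounds that they start together. In such a round, their covariance is at most a fraction $1-p_s^2$ of the variance spent by one frog, where $p_s$ is the synchronization parameter. All meetings draw on the same unit of variance, so only the probability of a first meeting matters.

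Theorem~\ref{thm:main} holds for every graph and all parameter values, provided erasures leave each vertex an out-edge. Its mixing term is $2(1-p_T)^{t+1}$, where $p_T$ is the teleportation probability, and this decays at twice the published exponential rate. Its sampling term is larger than the published one by the factor $1+1/(2\sqrt{k})$. Corollary~\ref{cor:published} recovers the published inequality when $p_T\le 1/2$ and $t$ is below an explicit threshold. \emph{We do not prove the published constant for all parameters, and we do not disprove it.} The original argument does not establish that constant either, and Proposition~\ref{prop:pairs} shows that no argument using only pairs of frogs can.

\subsection{Notation}
We identify the vertices with $[n]=\{1,\dots,n\}$. The uniform distribution is $u$, and $e_i$ is the $i$-th standard basis vector. For a vector $v$ and a set $S$, let $v(S)=\sum_{i\in S}v(i)$. Norms and inner products are Euclidean.

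\section{Problem and Main Results}
We recall the setting of \cite{frogwild}, state our results, and then compare them with earlier work.

\subsection{Problem Formulation}
Fix a directed graph in which each vertex $j$ has $\dout(j)\ge1$ successors. Set $P_{ij}=1/\dout(j)$ if $i$ is a successor of $j$, and $P_{ij}=0$ otherwise.

\begin{definition}[PageRank]
For $p_T\in(0,1]$, the PageRank vector is the distribution $\pi$ satisfying $\pi=p_Tu+(1-p_T)P\pi$.
\end{definition}

\begin{definition}[Mass Captured]
For $1\le k\le n$, a \emph{top-$k$ set} of a distribution $v$ is a set $T$ of size $k$ that maximizes $v(T)$. The mass captured by $v$ is $\mu_k(v)=\pi(T)$. Ties may be broken by any rule.
\end{definition}

\subsection{Algorithm}
\label{sec:algo}
The process analyzed in \cite{frogwild} starts $N$ active frogs at independent uniform vertices. In each round $\tau=1,\dots,t$, a random nonempty set $R_i^\tau$ of successors is available at vertex $i$. Any two given successors are both available with probability at least $p_s^2$. Appendix~\ref{sec:erasure} gives the full model.

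An active frog at $i$ stops with probability $p_T$, and otherwise jumps to a uniform element of $R_i^\tau$. Each frog uses its own fresh random choices, and a stopped frog stays in place. Write $s_l^\tau$ for the position of frog $l$ after round $\tau$.

\begin{definition}[Estimator and Meeting Probability]
\[
\hat\pi_N=\frac1N\sum_{l=1}^N e_{s_l^t},
\qquad
\pmeet(t)=\PP\big(s_1^\tau=s_2^\tau\text{ for some }0\le\tau\le t\big).
\]
\end{definition}

Our results also hold if $\pmeet(t)$ is computed for two independent teleporting walks, as in \cite[Theorem~2]{frogwild}. See Remark~\ref{rem:meet}.

\subsection{Main Result}
Put
\[
V=\frac1N+(1-p_s^2)\,\pmeet(t).
\]

\begin{theorem}[Main Theorem]
\label{thm:main}
Run the process of Section~\ref{sec:algo} under the erasure model of Definition~\ref{def:erasure}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\mu_k(\hat\pi_N)\ge\mu_k(\pi)-\epsilon$, where
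\begin{equation}
\label{eq:main}
\epsilon=2(1-p_T)^{t+1}+\Big(\sqrt{k}+\frac12\Big)\sqrt{\frac{V}{\delta}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:proofmain}. Theorem~1 of \cite{frogwild} asserts the same conclusion for some
\begin{equation}
\label{eq:published}
\epsilon<\sqrt{\frac{(1-p_T)^{t+1}}{p_T}}+\sqrt{\frac{kV}{\delta}}.
\end{equation}
Since $4p_T(1-p_T)^{t+1}\le1$, the first term of \eqref{eq:main} never exceeds the first term of \eqref{eq:published}. For moderate $t$, the difference pays for the extra $1/2$.

\begin{corollary}[The Published Bound]
\label{cor:published}
In the setting of Theorem~\ref{thm:main}, suppose that
\[
p_T\le\frac12
\qquad\text{and}\qquad
4k(1-p_T)^{t+1}>p_T\,\mu_k(\pi)^2 .
\]
Then its conclusion holds with an $\epsilon$ that satisfies \eqref{eq:published}.
\end{corollary}

At $p_T=0.15$, the hypothesis holds on every graph, for all $N$, $p_s$ and $\delta$, whenever $t\le19$. For $k\ge10$ it holds whenever $t\le33$. The experiments in \cite{frogwild} typically use four iterations. The corollary is proved in Appendix~\ref{sec:proofcor}.

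Both our proof and the original one use only the joint law of two frogs at a time. The next result shows that this information cannot give \eqref{eq:published} in general.

\begin{proposition}[Pairs Do Not Suffice]
\label{prop:pairs}
There are a graph, a choice of parameters with $k=1$, and $N$ random trajectories with the following properties. Any two of the trajectories have the joint law of two \rwa\ frogs. Yet, with probability greater than $\delta$, their estimator loses more mass than the right side of \eqref{eq:published}.
\end{proposition}

The construction is in Appendix~\ref{sec:proofpairs}. The $N$ trajectories taken together do not follow the \rwa\ law, so the proposition is not a counterexample to the published statement.

\subsection{Prior Work}
The closest work is \cite{frogwild}, and we know of no later proof of its main theorem. From it we keep the split into mixing and sampling losses, the expansion of the mean squared error over pairs of frogs, the use of the Cauchy--Schwarz and Markov inequalities, and the role of $p_s^2$.

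Our argument avoids three gaps in the proof of its Sampling Loss lemma. First, that proof sums meeting probabilities over rounds and identifies the sum with $\pmeet(t)$, although the sum is the expected number of meetings. Second, it treats two walks as uncorrelated after conditioning on no interference, an event that depends on both walks. Third, its last display bounds the \emph{empirical} mass of the reported set, whereas $\mu_k$ is the \emph{true} mass. Passing from one to the other requires control of the error on two sets. The second set is the source of our $1/2$.

The description of PageRank as the endpoint of a geometrically stopped walk is standard \cite{alno}. For independent walks, Avrachenkov et al.\ \cite{topk} study top-$k$ lists, and Yang et al.\ \cite{yang} use the $1/N$ bound on the mean squared error to obtain optimal query complexities.

The frogs are random walks in a space-time random environment. Expressing a variance through orthogonal increments and the collisions of two walkers is a known technique in that field. See Ferrari and Fontes \cite{ff} and Rassoul-Agha and Sepp\"al\"ainen \cite[Lemma~2]{rs}, who work on the lattice and obtain an expected number of collisions. We combine this technique with a Doeblin-type minorization and a telescoping sum to obtain the probability of a collision. Our comparison of the reported set with the optimal set is the usual one from empirical risk minimization.

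\appendix

\section{Edge Erasure Model}
\label{sec:erasure}

\begin{definition}[Edge Erasure Model]
\label{def:erasure}
For each vertex $i$ and round $\tau$, let $R_i^\tau$ be a random nonempty set of successors of $i$. We assume the following.
\begin{enumerate}
\item The sets are mutually independent, and independent of the frogs' starting points and random choices.
\item Sets of successors of equal size are equally likely values of $R_i^\tau$.
\item $\PP(j,j'\in R_i^\tau)\ge p_s^2$ for all successors $j,j'$ of $i$, distinct or not.
\end{enumerate}
\end{definition}

The first two conditions are the independence and symmetry assumptions of \cite{frogwild}. The third follows by multiplying its other two assumptions, $\PP(j\in R_i^\tau)\ge p_s$ and $\PP(j'\in R_i^\tau\mid j\in R_i^\tau)\ge p_s$.

The definition covers the model ``At Least One Out-Edge Per Node'' used in the experiments of \cite{frogwild}. Nonemptiness is implicit in the analysis there, which requires each moving frog to step according to $P$. That requirement fails in the variant ``Independent Erasures,'' where frogs can be lost, and we make no claim about that variant.

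\section{Theorem Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

The \emph{state} $x_l^\tau$ of frog $l$ records its position and whether it is active. Let $\F_\tau$ be the history of all states through round $\tau$. Two frogs are \emph{together} if both are active at the same vertex.

Let $K$ be the following transition kernel on states. A stopped frog stays in place. An active frog at $i$ stops with probability $p_T$ and moves to each successor with probability $(1-p_T)/\dout(i)$.

\begin{lemma}[One Round]
\label{lem:round}
Given $\F_{\tau-1}$, each frog moves according to $K$, and two frogs that are not together move independently. If two frogs are together in state $x$, the joint law $\nu$ of their next states satisfies
\[
\nu(y,y')\ge p_s^2\,K(x,y)K(x,y').
\]
\end{lemma}

\begin{proof}
By symmetry, a uniform element of $R_i^\tau$ is a uniform successor of $i$. Frogs that are not together consult no common set $R_i^\tau$, so they move independently. Now let both be active at $i$. If $y$ or $y'$ is the stopped state, then $\nu(y,y')=K(x,y)K(x,y')$, because stopping does not depend on $R_i^\tau$. The frogs jump to successors $j$ and $j'$, respectively, with probability
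\[
(1-p_T)^2\,\E\left[\frac{\ind{j,j'\in R_i^\tau}}{|R_i^\tau|^2}\right]
\ge p_s^2\left(\frac{1-p_T}{\dout(i)}\right)^2. \qedhere
\]
\end{proof}

\begin{lemma}[Variance]
\label{lem:var}
If $f:[n]\to\mathbb{R}^m$ satisfies $\|f(i)\|\le1$ for all $i$, then
\[
\E\,\bigg\|\frac1N\sum_{l=1}^N f(s_l^t)-\E f(s_1^t)\bigg\|^2\le V.
\]
\end{lemma}

\begin{proof}
Expand the square. The diagonal terms contribute at most $1/N$. Since the frogs are exchangeable, it suffices to show that
\[
C:=\E\langle f(s_1^t),f(s_2^t)\rangle-\|\E f(s_1^t)\|^2\le(1-p_s^2)\,\pmeet(t).
\]
Consider the martingales $M_l^\tau=\E[f(s_l^t)\mid\F_\tau]$, with increments $D_l^\tau=M_l^\tau-M_l^{\tau-1}$. By Lemma~\ref{lem:round}, $M_l^\tau=h_\tau(x_l^\tau)$ for a function $h_\tau$ that does not depend on $l$. The starting values $M_1^0$ and $M_2^0$ are independent, so orthogonality of martingale increments gives
\[
C=\sum_{\tau=1}^t\E\langle D_1^\tau,D_2^\tau\rangle .
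\]

Condition on $\F_{\tau-1}$. If frogs $1$ and $2$ are not together, their increments are independent and centered, and they contribute zero. Suppose that they are together in state $x$, and put $g(y)=h_\tau(y)-h_{\tau-1}(x)$. By Lemma~\ref{lem:round}, the weights
\[
w(y,y')=\nu(y,y')-p_s^2K(x,y)K(x,y')
\]
are nonnegative, and both of their marginals equal $(1-p_s^2)K(x,\cdot)$. Since $\sum_yK(x,y)g(y)=0$,
\begin{align*}
\E[\langle D_1^\tau,D_2^\tau\rangle\mid\F_{\tau-1}]
&=\sum_{y,y'}w(y,y')\,\langle g(y),g(y')\rangle\\
&\le\sum_{y,y'}w(y,y')\,\frac{\|g(y)\|^2+\|g(y')\|^2}{2}\\
&=(1-p_s^2)\,\E\big[\|D_1^\tau\|^2\mid\F_{\tau-1}\big]\\
&=(1-p_s^2)\,\E\big[\|M_1^\tau\|^2-\|M_1^{\tau-1}\|^2\mid\F_{\tau-1}\big].
\end{align*}
The right side is nonnegative, so the resulting bound also holds when the frogs are not together.

Let $\sigma$ be the first time the two frogs are together, with $\sigma=t$ if this does not happen before time $t$. Rounds $\tau\le\sigma$ contribute zero, and $\{\sigma<\tau\}\in\F_{\tau-1}$. Hence the sum telescopes:
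\begin{align*}
C&\le(1-p_s^2)\,\E\sum_{\tau=1}^t\ind{\sigma<\tau}\big(\|M_1^\tau\|^2-\|M_1^{\tau-1}\|^2\big)\\
&=(1-p_s^2)\,\E\big[\|M_1^t\|^2-\|M_1^\sigma\|^2\big]
\le(1-p_s^2)\,\PP(\sigma<t).
\end{align*}
The last step uses $\|M_1^t\|\le1$. Finally, $\PP(\sigma<t)\le\pmeet(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Mixing loss.} Iterating the equation for $\pi$ gives $\pi=\sum_{\tau\ge0}p_T(1-p_T)^\tau P^\tau u$. Thus $\pi$ is the law of a $P$-walk started from $u$ after an independent number $L$ of steps, where $\PP(L=\tau)=p_T(1-p_T)^\tau$. By Lemma~\ref{lem:round}, $\pi^t:=\E\hat\pi_N$ is the law of the same walk after $\min(L,t)$ steps. So, for every set $B$,
\begin{equation}
\label{eq:mix}
|\pi^t(B)-\pi(B)|\le\PP(L>t)=(1-p_T)^{t+1}.
\end{equation}

\emph{Sampling loss.} Let $z=\hat\pi_N-\pi^t$. Fix a top-$k$ set $S$ of $\pi$, and let $T$ be any top-$k$ set of $\hat\pi_N$. Using $\hat\pi_N(T)\ge\hat\pi_N(S)$, then \eqref{eq:mix}, then Cauchy--Schwarz, we get
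\begin{align*}
\mu_k(\pi)-\mu_k(\hat\pi_N)
&\le(\hat\pi_N-\pi)(T)-(\hat\pi_N-\pi)(S)\\
&\le2(1-p_T)^{t+1}+z(T)-z(S)\\
&\le2(1-p_T)^{t+1}+W,
\qquad\text{where } W=\sqrt{k}\,\|z\|+|z(S)|.
\end{align*}
Lemma~\ref{lem:var} with $f(i)=e_i$ gives $\E\|z\|^2\le V$. With $f=1$ on $S$ and $f=-1$ elsewhere, it gives $\E[(2z(S))^2]\le V$. By the triangle inequality in $L^2$, we have $\E W^2\le(\sqrt{k}+\frac12)^2V$. Markov's inequality now shows that $W\le(\sqrt{k}+\frac12)\sqrt{V/\delta}$ with probability at least $1-\delta$.
\end{proof}

\begin{remark}[Meeting Probability]
\label{rem:meet}
The only property of $\pmeet(t)$ used above is $\PP(\sigma<t)\le\pmeet(t)$. By Lemma~\ref{lem:round}, $\sigma$ has the same law as it would for two independent $K$-chains. Such chains can be obtained by stopping two independent teleporting walks at their first teleportations. While both chains are active, their positions agree with those of the walks. The property therefore also holds when $\pmeet(t)$ is the meeting probability of independent teleporting walks started from $u$.
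\end{remark}

\subsection{Proof of Corollary~\ref{cor:published}}
\label{sec:proofcor}

\begin{proof}
Write $\mu=\mu_k(\pi)$, $a=\sqrt{(1-p_T)^{t+1}/p_T}$ and $b=\sqrt{V/\delta}$. The right side of \eqref{eq:published} is $a+\sqrt{k}\,b$, and the second hypothesis says that $\mu<2\sqrt{k}\,a$.

If $a+\sqrt{k}\,b>\mu$, take $\epsilon=\mu$. Otherwise $a<\mu\le1$, and
\[
\frac b2\le\frac{\mu-a}{2\sqrt{k}}\le\frac{\mu(1-a)}{2\sqrt{k}}<a(1-a)\le a-2p_Ta^2 .
\]
The value in \eqref{eq:main} is $2p_Ta^2+b/2+\sqrt{k}\,b$, which is therefore less than $a+\sqrt{k}\,b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pairs}}
\label{sec:proofpairs}

\begin{proof}
Take three vertices, each with vertex $1$ as its only successor. Let
\[
p_T=\tfrac34,\quad p_s=1,\quad k=1,\quad t=7,\quad N=280,\quad \delta=0.06 .
\]
Here the \rwa\ frogs are independent, and their final positions have law $\pi=(\frac12,\frac14,\frac14)$. The right side of \eqref{eq:published} is less than $0.005+0.244<\frac14$.

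Put $\rho=35/1152$, and draw a vector of counts $c=(140,70,70)+\xi$, where
\[
\xi=\begin{cases}
(-32,\,40,\,-8)&\text{with probability }\rho,\\
(-32,\,-8,\,40)&\text{with probability }\rho,\\
(4,\,-2,\,-2)&\text{with probability }16\rho,\\
(0,\,0,\,0)&\text{otherwise.}
\end{cases}
\]
Then $\E c=N\pi$. The three variances are $2304\rho=70$, $1728\rho=52.5$ and $52.5$, which equal $N\pi(i)(1-\pi(i))$. Because the three counts have a fixed sum, their variances determine their covariances. So $c$ has the same first and second moments as a multinomial vector with parameters $N$ and $\pi$.

Assign final positions to the frogs uniformly at random subject to the counts $c$. Two given frogs end at $i$ and $j$ with probability
\[
\frac{\E\big[c(i)\,(c(j)-\ind{i=j})\big]}{N(N-1)}=\pi(i)\pi(j).
\]
Given the final positions, draw the trajectories independently, each from the law of one frog conditioned on its endpoint. Any two trajectories are then independent and have the correct law.

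With probability $2\rho>0.06$, the counts are $(108,110,62)$ or $(108,62,110)$. In both cases vertex $1$ is not reported, and the lost mass is $\frac14$.
\end{proof}

\end{document}
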